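# The Feedback Cost of Capacity-Achieving Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits about past outcomes an adaptive group testing algorithm must send to the device that forms the pools, if it is to achieve capacity with $k=p^\theta$ defectives among $p$ items. Without noise, one nat per defective suffices for every $\theta$. Conversely, whenever non-adaptive designs cannot achieve capacity, $k^{1-o(1)}$ bits are necessary. Any fixed amount of symmetric noise changes the answer: for $\theta>1/2$, achieving capacity requires $\Omega(k\log k)$ bits, which is a constant fraction of the entire outcome sequence. The value $1/2$ cannot be lowered uniformly in the noise level. Both converses hold for arbitrary designs and any number of stages.

## I. Introduction

In group testing, an unknown set $S\subset[p]=\{1,\dots,p\}$ of defective items is to be identified by testing pools $A_1,\dots,A_n\subseteq[p]$. With symmetric noise, the outcomes are
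$$Y_t=U_t\oplus Z_t,\qquad U_t=\mathbf 1\{A_t\cap S\neq\emptyset\},$$
where the $Z_t$ are independent $\mathrm{Bernoulli}(\rho)$ variables and $\rho\in[0,\frac12)$. An adaptive algorithm may choose $A_t$ after seeing $Y_1,\dots,Y_{t-1}$.

Adaptivity is usually measured in stages. Scarlett's four-stage algorithm [1] suggests another measure, because its adaptive steps use very different amounts of information. The algorithm first finds which bins of items are occupied and then runs a channel code in each. For this, the pooling device needs only the list of bins, which is short compared with a description of $S$. The algorithm then cleans up its estimate of $S$. For this, the device needs the whole estimate, or about $k\log_2\frac pk$ bits.

In this paper, we study which of these messages is needed to reach capacity. Without noise, information about bins is enough, and nearly that much is necessary unless no feedback is needed at all. With noise and $\theta>1/2$, a message of the same order as the whole estimate is unavoidable.

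### A. Problem Setup

The set $S$ is uniform among subsets of size $k=\lceil p^\theta\rceil$, with $\theta\in(0,1)$ and $\rho$ fixed and known. The error probability of an estimate $\widehat S$ is $P_e=\mathbb P[\widehat S\ne S]$. Logarithms are natural, $H_2$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary divergence. Put
$$C=\log2-H_2(\rho),\qquad n^*=\frac{k\log(p/k)}{C}.$$
Vanishing error requires $n\ge(1-o(1))n^*$ [3]. We call a sequence of algorithms *capacity-achieving* if $n\le(1+o(1))n^*$ and $P_e\to0$ as $p\to\infty$.

The decoder sees all outcomes and shares randomness with the pooling device. An algorithm **uses $b$ bits of feedback** if, for each value of the shared randomness, it can produce at most $2^b$ different designs $(A_1,\dots,A_n)$. This covers every protocol with at most $2^b$ possible feedback transcripts, whenever the messages are sent. The case $b=0$ is non-adaptive testing, and $b=n$ is unrestricted adaptivity.

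### B. Related work

**Information-theoretic limits.** For $\rho=0$, Coja-Oghlan *et al.* [4] proved that non-adaptive designs achieve capacity exactly when
$$\theta\le\theta_0:=\frac{\log2}{1+\log 2}\approx0.409.$$
An item is *masked* if all of its tests are positive. Lower bounds on the number of masked items in arbitrary designs were given in expectation by Mézard and Toninelli [5], and with probability $1-o(1)$ in [4] and by McMorrow and Scarlett [6]. These are the closest precedents for our noiseless converse, which needs an exceptional probability below $2^{-b}$ with $b$ nearly as large as $k$.

**Adaptive algorithms.** Without noise, capacity is achieved for all $\theta$ by binary splitting [7] and by two-stage algorithms [2], [4]. Noisy algorithms appear in [1], [2], [8]–[10]. These works count tests and stages, and to our knowledge none bounds the feedback that is necessary. The capacity-achieving algorithms of [2], [4], [7] use $\Theta(k\log k)$ bits.

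**Limited feedback.** Kang and Yu [11] showed that collision-free scheduling in random access takes about one nat of feedback per active user, through a connection with perfect hashing [12]. We borrow this idea to assign bins to tests. Recognizing an isolated defective from the number of positive outcomes is also a known device [8], [10], [13].

### C. Contributions

(i) We prove a noisy converse by hiding a few outcomes and sampling a second defective set from the posterior. At capacity, limited feedback leaves too little evidence against its members.

(ii) We prove a noiseless converse by differentiating the entropy of the outcomes with respect to the density of defectives. This gives the sharp threshold $\theta_0$ in a form that survives a union bound over $\exp(k^{1-\beta})$ designs.

(iii) We adapt the binning scheme of [1] to achieve capacity with little feedback.

## II. Main Results

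**Theorem 1 (noisy tests).** *Let $\rho\in(0,\frac12)$.*

*(a) If $\theta>\frac12$, there is $\epsilon=\epsilon(\rho,\theta)>0$ such that, for all large $p$, every algorithm with $n\le(1+\epsilon)n^*$ and $b\le\epsilon k\log k$ has $P_e>\epsilon$.*

*(b) If $\theta<\theta_\rho:=\frac{D(1/2\|\rho)}{D(1/2\|\rho)+C}$, a four-stage algorithm achieves capacity with $b=O(k\log k)$.*

*(c) For every $\theta<\frac12$ there is $\rho_0>0$ such that, for $\rho<\rho_0$, a three-stage algorithm achieves capacity with $b=O(k\log\log k)$.*

**Theorem 2 (noiseless tests).** *Let $\rho=0$.*

*(a) If $\theta>\theta_0$ and $\beta\in(0,1)$, there is $\epsilon>0$ such that every sequence of algorithms with $n\le(1+\epsilon)n^*$ and $b\le k^{1-\beta}$ has $P_e\to1$.*

*(b) For every $\theta$, a three-stage algorithm achieves capacity with $b=(1+o(1))\,k\log_2e$.*

*Proof.* See Section III for the algorithms and Section IV for the converses. ∎

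Theorem 1(b) is a short variation on [1], included to show that part (a) is not vacuous. With $u=1-2\rho$, we have
$$D(\tfrac12\|\rho)=\sum_{i\ge1}\frac{u^{2i}}{2i}>\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}=C.$$
Thus $\theta_\rho>\frac12$ at every noise level, and $\theta_\rho\to1$ as $\rho\to0$. The results are summarized below.

| Noise | Sparsity | Feedback needed for capacity |
|---|---|---|
| $\rho=0$ | $\theta\le\theta_0$ | none [4] |
| $\rho=0$ | $\theta>\theta_0$ | between $k^{1-o(1)}$ and $(1+o(1))k\log_2e$ |
| $0<\rho<\rho_0(\theta)$ | $\theta<\frac12$ | $O(k\log\log k)$ |
| any $\rho\in(0,\frac12)$ | $\frac12<\theta<\theta_\rho$ | $\Theta(k\log k)$ |

## III. Algorithms and their Analysis

We ignore rounding, and write "w.h.p." for "with probability tending to one." Each $o(k)$ bound below is fixed in advance. If a bound is exceeded, the decoder sends a default message and we count an error. We use the following form of the NCOMP guarantee [14], proved in the Appendix.

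**Lemma 1.** *There is $c=c(\rho)>0$ such that, in a set containing at most $\kappa$ defectives ($\kappa\ge2$), $m$ random non-adaptive tests classify each item with error probability at most $e^{-cm/\kappa}$. If $\rho=0$, no defective is missed.*

In particular, one stage of $o(k\log p)$ tests finds w.h.p. all defectives in a set that contains $o(k)$ of them. We call this a *clean-up*.

**Common first stage.** Split the items into $B=k\log p$ bins of size $M=p/B$. As in [1], treat each bin as one item. Apply Lemma 1 with $m=(2k/c)\log\log p$, and let $\mathcal B$ list the bins declared occupied.

The expected number of misclassified bins is at most $k/\log p$, as is the expected number of defectives that share a bin. So w.h.p. $|\mathcal B|\le k'$ for some $k'=k+o(k)$, and all but $o(k)$ defectives are alone in a listed bin. Describing $\mathcal B$ takes $O(k\log\log k)$ bits.

### A. Proof of Theorem 2(b)

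Here $\mathcal B$ contains every occupied bin. The shared randomness provides independent uniform functions from $[B]$ to $[k']$. Each is injective on $\mathcal B$ with probability at least $k'!/k'^{k'}\ge e^{-k'}$. The decoder sends the index of the first such function $g$. This index is w.h.p. at most $pe^{k'}$, so it takes $(1+o(1))k\log_2e$ bits.

Give the $M$ positions within a bin distinct binary words of length $\ell=\log_2M+O(\log\log p)$ and weight $\ell/2$. The second stage has $k'$ groups of $\ell$ tests. Every item in every bin $v$ joins the tests of group $g(v)$ indicated by its word. Unlisted bins are empty and have no effect, so the device need not know which bins they are.

Each group returns the union of the words of the defectives in at most one listed bin. Weight $0$ means no defective, weight $\ell/2$ identifies a single defective, and larger weight means a collision. The decoder names the $o(k)$ groups with collisions, using $o(k)$ bits, and their items are cleaned up. The total number of tests is $k'\ell+o(k\log p)=(1+o(1))n^*$. ∎

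### B. Proof of Theorem 1(b)

Send $\mathcal B$. In each listed bin, use a constant-composition channel code with $M$ words, length $\ell=(1+o(1))\log(p/k)/C$, weight $\ell/2$ and vanishing error probability. Keep the decoded item only if at least $(\frac12-\delta)\ell$ outcomes are positive.

An empty bin passes this check with probability at most $e^{-\ell D(1/2-\delta\|\rho)}$. Since $\theta<\theta_\rho$, this is $o(1/k)$ for small fixed $\delta$. So w.h.p. every kept item lies in an occupied bin, and all but $o(k)$ defectives are kept.

Send the kept set and clean up its complement. A kept item is defective if its bin contains no newly found defective. In a fourth stage, test each of the other $o(k)$ kept items individually $O(\log p)$ times and take majorities. ∎

### C. Proof of Theorem 1(c)

Since $\theta<\frac12$, we can choose $f,\zeta\in(0,\frac18)$ with
$$(1-f)(1-\theta)\Big(1-\frac{H_2(4\zeta)}{\log2}\Big)>\theta.\tag{1}$$
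Choose $\rho_0<\zeta$ so that $\rho<\rho_0$ implies
$$D(\zeta\|\rho)\ge2,\qquad f\Big(\frac{\log2}{2}D(\rho\|1-\rho)-C\Big)>3.\tag{2}$$
Fix $\epsilon>0$, and put $\ell=(1+\epsilon)\log(p/k)/C$ and $\ell_1=(1-f)\ell$. Both exceed $\log k$.

Send $\mathcal B$, and divide it into blocks of $K$ bins, where $K$ is a large constant. The second stage has two kinds of tests:

- Each listed bin has $\ell_1$ private tests, in which its items have independent uniform columns of weight $\ell_1/2$.
- Each block has $Kf\ell$ shared tests, which its items join independently with probability $x=1-2^{-1/K}$.

**Analysis of the private tests.** A column takes any given value with probability at most $(\ell_1+1)2^{-\ell_1}$. Hence the expected number of pairs of defectives that share a listed bin and have columns within distance $4\zeta\ell_1$ is at most
$$k(\ell_1+1)2^{-\ell_1}e^{\ell_1H_2(4\zeta)},$$
which vanishes by (1). So w.h.p. every listed bin with a collision has more than $(\frac12+2\zeta)\ell_1$ truly positive private tests.

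By (2) and the Chernoff bound, w.h.p. every listed bin has fewer than $\zeta\ell_1$ flipped private outcomes. On these events, a listed bin has exactly one defective if and only if its number of positive private outcomes is within $\zeta\ell_1$ of $\ell_1/2$.

**Analysis of the blocks.** For each block whose bins all pass this check, compute the likelihoods of the $M^K$ choices of one item per bin, using both kinds of tests. Accept a choice if it carries at least a fraction $1-k^{-2}$ of the total likelihood.

Conditioned on the block having one defective per bin, these fractions are posterior probabilities. Such a block therefore accepts a wrong choice with probability at most $k^{-2}$, and w.h.p. no block does.

We next show that such a block accepts the true choice w.h.p. Let $I_j=I(X_1,\dots,X_j;Y\mid X_{j+1},\dots,X_K)$ for one noisy OR of independent $\mathrm{Bernoulli}(x)$ inputs. Consider the choices that are wrong in exactly $j$ specified bins, and average their likelihood ratios to the truth over the columns of the non-defective items. By the law of large numbers, the sum of these averages is w.h.p. at most
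$$M^j\exp\big(-j\ell_1C-Kf\ell I_j+o(\ell)\big)\le e^{-\ell(E_j-o(1))},$$
where
$$E_j=j(1-f)C+KfI_j-\frac{jC}{1+\epsilon}.$$
Independence of the inputs makes $I_j$ concave in $j$, so $E_j\ge\min\{E_1,E_K\}$. We have $I_K=C$, which gives $E_K=KC\epsilon/(1+\epsilon)$. Also $E_1\ge f(KI_1-C)$, and $KI_1\to\frac{\log2}2D(\rho\|1-\rho)$ as $K\to\infty$. By (2), all $E_j$ exceed $3$ for large $K$, and Markov's inequality proves the claim.

**Wrapping up.** W.h.p. only $o(k)$ defectives lie outside the accepted blocks. The decoder names these blocks with $O(k)$ bits, and all other items are cleaned up. This uses $(1+\epsilon+o(1))n^*$ tests. Since $\rho_0$ does not depend on $\epsilon$, we may let $\epsilon\to0$ slowly. ∎

## IV. Converse Bounds

By fixing the best value of the shared randomness, we may assume that the algorithm is deterministic. Let $P(y|S)$ be the probability of the outcome sequence $y$ when it is run on a set $S$ of any size. Write $\mathbf Y$ for the observed sequence, and define
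$$L_j=\frac{P(\mathbf Y|S\cup\{j\})}{P(\mathbf Y|S)},\qquad W=\sum_{j\notin S}L_j.$$
Both converses use the next lemma. Comparisons between sets differing in one item also underlie the converses in [2], [15].

**Lemma 2.** *Every algorithm satisfies $\mathbb E[W]\le p$ and $\mathbb E[W\mathbf 1\{\widehat S=S\}]\le p/k$.*

*Proof.* The first bound follows from $\mathbb E[L_j|S]\le1$. For the second, assume without loss of generality that $|\widehat S|=k$. The expectation is at most
$$\binom pk^{-1}\sum_y\sum_{j\notin\widehat S(y)}P\big(y\,\big|\,\widehat S(y)\cup\{j\}\big)\le\binom pk^{-1}\sum_{|S'|=k+1}\sum_yP(y|S')=\frac{p-k}{k+1}.\qquad∎$$

### A. Proof of Theorem 1(a)

Suppose the claim fails. Then, along a subsequence, there are capacity-achieving algorithms with $b=o(k\log k)$. Let $F$ denote the design that is used and $\mathbf Z$ the noise sequence. Since $H(\mathbf Y|S)=nH_2(\rho)$, Fano's inequality gives
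$$n\sim n^*,\qquad H(\mathbf Y)=n\log2-o(n),\qquad H(F)=o(n).\tag{3}$$

**Step 1: Few defectives meet few tests.** Let $R\subseteq S$ be any random subset, possibly dependent on the noise, and let $\Gamma(R)$ count the tests that meet it. We claim that
$$(\tfrac12-\rho)^2\,\mathbb E[\Gamma(R)]\le2\,\mathbb E|R|\log(p+1)+o(n).\tag{4}$$
Put $z_t=\mathbb P[Z_t=1|F,R]$. If $A_t$ meets $R$, then $Y_t=1\oplus Z_t$. Subadditivity of $H(\mathbf Y|F,R)$ and (3) therefore give
$$\sum_t\mathbb E\big[\mathbf 1\{A_t\cap R\ne\emptyset\}D(z_t\|\tfrac12)\big]\le H(R)+o(n).$$
Independence of the $Z_t$ gives
$$\sum_t\mathbb E[D(z_t\|\rho)]=\sum_tI(Z_t;F,R)\le H(R)+o(n).$$
By Pinsker's inequality, $D(z\|\frac12)+D(z\|\rho)\ge(\frac12-\rho)^2$. Adding the two bounds and using $H(R)\le(\mathbb E|R|+1)\log(p+1)$ proves (4).

**Step 2: Removing heavy tests.** Let $N_t=|A_t\cap S|$. For a fixed integer $q$, form $R$ by keeping each defective independently with probability $1/q$. Test $t$ then meets $R$ with conditional probability at least $\min\{N_t,q\}/(2q)$. For a uniformly random test $t$, (4) gives
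$$\limsup\mathbb E[\min\{N_t,q\}]\le c_1,$$
where $c_1=c_1(\rho,\theta)$ does not depend on $q$.

Along a further subsequence, $N_t$ thus converges in law to a variable with mean at most $c_1$. Choose $q_p\to\infty$ slowly enough that the mean of
$$\bar N_t=N_t\mathbf 1\{N_t\le q_p\}$$
converges to the mean of this limit. Then $\bar N_t$ is uniformly integrable, and $\mathbb P[N_t>q_p]\to0$. Let $G$ consist of $F$ and the set of tests with $N_t>q_p$. Then $H(G)=o(n)$.

**Step 3: Hiding a few outcomes hides the noise.** Fix $\delta\in(0,\frac12)$. Let $T$ be an independent uniform set of $m=\lceil(1-\delta)n\rceil$ tests. Define
$$O=(G,T,\mathbf Y_T),\qquad \pi_t=\mathbb P[U_t=0|O],\qquad\psi(0)=1-\rho,\quad\psi(1)=\rho.$$
We claim that, for $t$ uniform in $T$,
$$\mathbb E|\pi_t-\psi(Y_t)|\to0.\tag{5}$$

Expand $H(\mathbf Y|G)$ by the chain rule in a uniformly random order. The deficits of the terms from $\log 2$ are non-negative and non-decreasing, and they sum to $o(n)$. The $m$th deficit is therefore $o(1)$. The same argument applies to $H(\mathbf Z|G,S)=nH_2(\rho)-o(n)$. With $O^-=(G,T,t,\mathbf Y_{T\setminus t})$, we obtain
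$$H(Y_t|O^-)\to\log2,\qquad I(Z_t;G,S,T,t,\mathbf Z_{T\setminus t})\to0.$$

The pair $(G,S)$ determines every noiseless outcome, so the second limit gives $I(Z_t;O^-,U_t)\to0$. Up to $o(1)$ in total variation, we may therefore treat $Z_t$ as independent of $(O^-,U_t)$.

Under that independence, the conditional bias of $Y_t$ given $O^-$ is $1-2\rho$ times that of $U_t$. The first limit then shows that the latter bias tends to zero in mean. Hence $(O^-,U_t,Z_t)$ is within $o(1)$ in total variation of an independent triple with $U_t$ uniform. For such a triple, the probability of $U_t=0$ given $(O^-,Y_t)$ is $\psi(Y_t)$. This proves (5).

**Step 4: A rival set.** Given $O$, draw $S'$ from the conditional law of $S$, independently of $(S,\mathbf Z)$. Define $N'_t$ and $\bar N'_t$ from $S'$ using the same design. The two sets have the same heavy tests, so $U_t=0$ implies $N'_t=\bar N'_t$. With $\Delta=\log\frac{1-\rho}\rho$, it follows that
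$$\Sigma:=\sum_{j\in S'\setminus S}\log L_j=\Delta\sum_{t=1}^n\bar N'_t\,\mathbf 1\{U_t=0\}(2Y_t-1).$$

The pairs $(S',O)$ and $(S,O)$ have the same law. The tests outside $T$ therefore contribute at least $-\Delta c_1\delta n-o(n)$ in expectation. For $t$ uniform in $T$, conditional independence, (5) and uniform integrability give
$$\mathbb E\big[\bar N'_t\mathbf 1\{U_t=0\}(2Y_t-1)\big]=\mathbb E\big[\bar N_t\pi_t(2Y_t-1)\big]=\mathbb E\big[\bar N_t\psi(Y_t)(2Y_t-1)\big]+o(1).$$
The pool $A_t$ is chosen before $Z_t$ is drawn, so $Z_t$ is independent of $\bar N_t$. Moreover, $Y_t=1\oplus Z_t$ whenever $\bar N_t>0$. The last expectation is thus $\mathbb E[\bar N_t]\big((1-\rho)\rho-\rho(1-\rho)\big)=0$. We conclude that
$$\mathbb E[\Sigma]\ge-\Delta c_1\delta n-o(n).\tag{6}$$

**Step 5: The rival is far from $S$.** Let $r=\mathbb E|S'\setminus S|=\mathbb E|S\setminus S'|$. A test that meets $S$ but not $S'$ must meet $S\setminus S'$. By (5),
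$$\mathbb E[\Gamma(S\setminus S')]\ge\mathbb E\sum_{t\in T}\pi_t(1-\pi_t)=(\rho(1-\rho)+o(1))m.$$
Applying (4) gives
$$r\log p\ge(c_2-o(1))n,\qquad c_2=\tfrac14\rho(1-\rho)(\tfrac12-\rho)^2.\tag{7}$$

**Wrapping up.** For every $x>0$, we have $\log L_j\le L_j/x+\log x$. Use $x=p/k^2$ when $\widehat S=S$, and $x=p$ otherwise. Lemma 2 and (7) give
$$\mathbb E[\Sigma]\le k+1-r\log\frac{k^2}p+2P_ek\log p\le-(2\theta-1)c_2n+o(n).$$
Neither $c_1$ nor $c_2$ depends on $\delta$. Since $\theta>\frac12$, this contradicts (6) for small $\delta$. ∎

### B. Proof of Theorem 2(a)

Say that $S$ *masks* an item if every test containing that item meets $S$. For $\rho=0$, the variable $W$ counts the masked non-defectives. The main step is a statement about a single design.

**Proposition 1.** *For $\theta,\beta\in(0,1)$ and $\eta\in(0,\frac12)$, there is $\epsilon>0$ such that the following holds for large $p$. Fix a design with $n\le(1+\epsilon)k\log_2(p/k)$ tests. Let $\mathcal F$ be a family of at least $e^{-k^{1-\beta}}\binom pk$ sets of size $k$ with distinct noiseless outcome vectors. Then some member of $\mathcal F$ masks at least $p^{1-\eta}(k/p)^{\log2}$ items.*

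The factor $e^{-k^{1-\beta}}$ cannot be replaced by $e^{-k}$. Indeed, take $k$ bins, each tested with the words of Section III-A. The sets with one item per bin have density at least $e^{-k}$ and mask only their own members.

To deduce the theorem, note that $\theta>\theta_0$ means $\theta>(1-\theta)\log2$. For small $\eta$ and large $p$, we therefore have
$$p^{1-\eta}(k/p)^{\log2}\ge k+p^{1+\eta}/k.$$
For each possible design, consider the sets on which the algorithm uses that design, succeeds, and has $W<p^{1+\eta}/k$. These sets have distinct outcomes, so their density is below $e^{-k^{1-\beta}}$. Lemma 2 and Markov's inequality now give
$$1-P_e\le2^be^{-k^{1-\beta}}+p^{-\eta}\to0.$$

It remains to prove the proposition. Take $\gamma>0$ sufficiently small in terms of $\theta,\beta,\eta$, and put $\epsilon=\gamma^2$.

**Step 1: Bounding the degrees.** We adapt the pruning used in [4]. Let $\Lambda=\log^2p$ and $s=\lceil k^{1-\beta}\rceil$. For each $S\in\mathcal F$, start with $V=[p]$. While some test that is negative on $S$ contains more than $\Lambda p/k$ items of $V$, delete from $V$ the items of the first such test.

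Any $s$ deletions leave at most $p(1-s\Lambda/k)$ items, and these include $S$. The sets that cause at least $s$ deletions thus have density at most $n^se^{-s\Lambda}$, which is less than half the density of $\mathcal F$. The other sets produce at most $(n+1)^s$ values of $V$. Restrict $\mathcal F$ to the most common value. Its density is still at least $\exp(-O(k^{1-\beta}\log p))$. All its members lie in $V$, so $|V|=(1-o(1))p$.

Every test with more than $\Lambda p/k$ items of $V$ is now positive on all of $\mathcal F$. Discarding these tests changes neither the distinctness of the outcomes nor the items masked by members of $\mathcal F$.

Let $V'\subseteq V$ contain the items lying in at most $\log^4p$ remaining tests. The average degree in $V$ is $O(\log^3p)$, so $|V'|=(1-o(1))p$.

**Step 2: Passing to independent defectives.** Give each item an independent exponential clock of rate $\lambda=-\log(1-k/p)$. Let $S^0$ contain all items whose clocks ring by time $1$. Let $S_\tau$ contain the items of $V'$ whose clocks ring by time $\tau$, and let $\mathbf Y_\tau$ be its outcome vector.

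Let $S^*$ be a member of $\mathcal F$ nearest to $S^0$ in symmetric difference, and put $r=k^{1-\beta/3}$. Then
$$\mathbb P[\,|S^*\triangle S^0|>r\,]\le p^{-3}.\tag{8}$$
To see this, consider the distance from a uniform $k$-set to $\mathcal F$. By Azuma's inequality, it deviates from its mean by $u$ or more with probability at most $2e^{-u^2/(8k)}$. It vanishes on $\mathcal F$, so its mean is $O(k^{1-\beta/2}\sqrt{\log p})=o(r)$. Finally, $S^0$ can be coupled to a uniform $k$-set at distance $\big||S^0|-k\big|$, which the Chernoff bound controls.

It follows that $\mathbb E|S_1\setminus S^*|\le r+1$ and $\mathbb E|S^*\setminus S_1|=o(k)$. Suppose we are given $\mathbf Y_1$, these two difference sets, and the outcomes of $S^*$ on the tests meeting $S_1\setminus S^*$. We can then compute all outcomes of $S^*$, hence $S^*$, and hence $S_1$. The added information has entropy $o(k\log p)+O(r\log^4p)$. Therefore
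$$H(\mathbf Y_1)\ge H(S_1)-o(k\log p)=(1-o(1))k\log\frac pk.$$

Put $\nu_t=\lambda|A_t\cap V'|$, so that test $t$ is negative on $S_\tau$ with probability $z_t=e^{-\tau\nu_t}$. The smooth function
$$d(\tau)=\sum_tH_2(z_t)-H(\mathbf Y_\tau)$$
is non-negative, and $d(1)\le(\gamma^2+o(1))k\log(p/k)$. By the mean value theorem, we can fix $\tau\in[1,1+\gamma]$ with
$$-d'(\tau)\le2\gamma k\log\frac pk.\tag{9}$$

**Step 3: The posterior is spread over many items.** For $j\in V'$, let $x_j$ be its column, and put
$$a=\mathbb P[j\in S_\tau],\qquad w_j=\mathbb P[j\in S_\tau|\mathbf Y_\tau].$$
Write $P_\tau$ for the law of $\mathbf Y_\tau$. Given $j\in S_\tau$, the outcome vector has the unconditional law of $\mathbf Y_\tau\vee x_j$. Hence, at any possible outcome $y\ge x_j$,
$$\frac{w_j(y)}a=\frac{\mathbb P[\mathbf Y_\tau\text{ agrees with }y\text{ outside the tests of }j]}{P_\tau(y)}\ge1,\tag{10}$$
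and $w_j(y)=0$ otherwise. Let $h_j$ be the conditional entropy of the outcomes of the tests containing $j$, given all other outcomes. By (10),
$$\mathbb E\Big[w_j\log\frac{w_j}a\Big]=a\Big(h_j+\mathbb E\log\frac{P_\tau(\mathbf Y_\tau)}{P_\tau(\mathbf Y_\tau\vee x_j)}\Big).$$

The process $\mathbf Y_\tau$ is a Markov chain that jumps from $y$ to $y\vee x_j$ at rate $\lambda$ for each $j\in V'$. Consequently,
$$\frac{d}{d\tau}H(\mathbf Y_\tau)=\lambda\sum_{j\in V'}\mathbb E\log\frac{P_\tau(\mathbf Y_\tau)}{P_\tau(\mathbf Y_\tau\vee x_j)}.$$
We also have $\lambda\sum_jh_j\le\sum_t\nu_tH_2(z_t)$, and direct differentiation gives
$$\nu_tH_2(z_t)+\frac d{d\tau}H_2(z_t)=-\nu_t\log(1-z_t).$$
Tests with $\nu_t=0$ contribute zero. Now use $a\le\lambda\tau$, the bound (9), and the inequality $\log z\,\log(1-z)\le\log^22$ to obtain
$$\sum_{j\in V'}\mathbb E\Big[w_j\log\frac{w_j}a\Big]\le\sum_t\log z_t\,\log(1-z_t)-\tau d'(\tau)\le(\log2+5\gamma)\,k\log\frac pk.\tag{11}$$

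**Step 4: Returning to time $1$.** Let $\mu=a|V'|\ge(1-o(1))k$. Define a probability measure $\mathbb Q$ on pairs $(S_\tau,j)$ by weighting the law of $S_\tau$ by $w_j/\mu$. Under $\mathbb Q$, item $j$ is always masked by $S_\tau$.

By (10) and (11), $\log(w_j/a)$ is non-negative with $\mathbb Q$-mean at most $(\log 2+6\gamma)\log(p/k)$. Markov's inequality shows that, with $\mathbb Q$-probability at least $\eta/4$,
$$w_j\le a\,(p/k)^{\log2+\eta/2}.\tag{12}$$

Next let $N_t=|A_t\cap S_\tau|$ and $\phi_j=2\sum_{t:j\in A_t}\gamma^{N_t}$. The weight in test $t$ is
$$\sum_{j\in A_t\cap V'}w_j=\mathbb E[N_t|\mathbf Y_\tau],$$
which vanishes when $N_t=0$. The variable $N_t$ is binomial; call its mean $u$. Since $\gamma^{2N}\le4\gamma^24^{-N}$ for $N\ge1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbb E[N_t|\mathbf Y_\tau]\,\gamma^{N_t}\big]\le2\gamma\sqrt{(u+u^2)e^{-3u/4}}\le3\gamma.$$
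Thus $\mathbb E_{\mathbb Q}[\phi_j]\le6\gamma n/\mu\le10\gamma\log p$. Call $j$ *good* if $w_j>0$, (12) holds, and $\phi_j\le\sqrt\gamma\log p$. Good pairs have $\mathbb Q$-probability at least $\eta/4-10\sqrt\gamma\ge\eta/8$.

Given $S_\tau$, its members belong to $S_1$ independently, each with probability at least $1/\tau\ge1-\gamma$. By Harris's inequality, a good item is masked by $S_1$ with conditional probability at least
$$\prod_{t:j\in A_t}(1-\gamma^{N_t})\ge e^{-\phi_j}\ge p^{-\sqrt\gamma}.$$
Let $X$ be the sum of $w_j$ over the good items masked by $S_1$. For large $p$, we have $\mathbb E[X]\ge\frac\eta8\mu p^{-\sqrt\gamma}\ge3kp^{-2\sqrt\gamma}$. Since $X\le p$ and $2\sqrt\gamma<\theta$,
$$\mathbb P\big[X\ge2kp^{-2\sqrt\gamma}\big]\ge1/p.\tag{13}$$

**Wrapping up.** Each $N_t$ has mean at most $4\Lambda$, so Jensen's inequality gives $\mathbb E\exp(\mathbb E[N_t|\mathbf Y_\tau])\le\mathbb Ee^{N_t}\le e^{8\Lambda}$. With probability at least $1-p^{-3}$, every test therefore has weight at most $\log^3p$. By (8) and (13), there is a realization in which this holds, $|S^*\triangle S^0|\le r$, and $X\ge2kp^{-2\sqrt\gamma}$.

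An item masked by $S_1$ but not by $S^*$ lies in a test that meets $S_1\setminus S^*$. There are at most $r\log^4p$ such tests. These items therefore have total weight at most $r\log^7p$, which is below $kp^{-2\sqrt\gamma}$ when $2\sqrt\gamma<\theta\beta/3$.

Hence $S^*\in\mathcal F$ masks good items of total weight at least $kp^{-2\sqrt\gamma}$. By (12) and $a\le2k/p$, their number is at least
$$\tfrac12\,p^{1-2\sqrt\gamma-\eta/2}(k/p)^{\log2}\ge p^{1-\eta}(k/p)^{\log2}.\qquad∎$$

### C. Discussion: Computation and Limitations

The search for $g$ in Section III-A can be replaced by the construction of Hagerup and Tholey [16]. It builds a minimal perfect hash function for $k'$ elements of $[B]$ in expected polynomial time, using $(1+o(1))(k'\log_2e+\log_2\log_2B)$ bits. The algorithms for Theorems 2(b) and 1(b) then take time polynomial in $p$. The algorithm for Theorem 1(c) is polynomial for each fixed gap $\epsilon$ to capacity, with a degree that grows as $\epsilon\to0$.

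Three questions are left open. Without noise, we do not know whether $\Omega(k)$ bits are necessary, or whether one nat per defective is optimal. With noise, we have not determined the feedback cost for general $\rho$ when $\theta\le\frac12$. Finally, our converses apply near capacity and do not give the full trade-off between $n$ and $b$.

## Appendix: Proof of Lemma 1

Place each item in each test independently with probability $1/\kappa$, and let $X_{tj}$ indicate that item $j$ is in test $t$. Given $X_{tj}=1$, the outcome is positive with probability $1-\rho$ if $j$ is defective. Otherwise, this probability is at most $1-\rho-(1-2\rho)/4$, because $(1-1/\kappa)^\kappa\ge\frac14$.

Let $\xi$ be the midpoint of these two values, and declare $j$ defective if $\sum_tX_{tj}(Y_t-\xi)\ge0$. For small constants $s,c>0$ depending only on $\rho$,
$$\mathbb E\,e^{\pm sX_{tj}(Y_t-\xi)}\le1-c/\kappa,$$
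with the plus sign for non-defectives and the minus sign for defectives. The Chernoff bound gives error probability at most $e^{-cm/\kappa}$. If $\rho=0$, every summand for a defective is non-negative, so no defective is missed. ∎
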